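\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Eval}{\textsc{Eval}}

\begin{document}

\title[Minimax Sample Complexity of Mixture Policies]{On the Minimax Sample Complexity of Learning Mixture Policies in Markov Decision Processes with Arbitrarily Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the number of simulator queries needed to compete with the best mixture of $d$ known base policies in a discounted Markov decision process (MDP) with horizon $H=1/(1-\gamma)$ and arbitrarily many states. Let $C$ be the concentrability of the policies that choose their mixture weights from the initial state. We prove that, at fixed accuracy and for $d$ and $H$ above polylogarithmic thresholds, the minimax number of queries is $d^{\Theta(1)}H^{\Theta(\log C)}$. The upper bound makes no realizability assumption, and it applies to every MDP with uniformly bounded ergodicity. The lower bound in the horizon comes from a recursive masking construction. We also show that ordinary concentrability over the mixture class leaves the problem exponentially hard in $d$. Lastly, we show that $\Omega(d/\log d)$ queries are needed even to match the best base policy, with three actions, horizon $O(\log d)$, and constant concentrability over all policies. Hence a simulator and all-policy concentrability do not make agnostic learning of general policy classes tractable.
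\end{abstract}
\maketitle

\section{Introduction}

Markov decision processes describe the control of a system whose state evolves at random. In applications the state space is usually too large for an optimal policy to be learned, or even stored. One often has a few sensible heuristics, however, and can try to combine them. A \emph{mixture policy} fixes weights $\omega_1,\dots,\omega_d$ and follows the $i$-th heuristic with probability $\omega_i$, independently at every step.

Banijamali \textit{et al.}~\cite{BAGV} and Khuzani \textit{et al.}~\cite{KVRX} posed the problem of doing nearly as well as the best mixture. The notion of efficiency in \cite{KVRX} asks for a cost that depends on $d$ but not on the number of states, under fast mixing and uniformly bounded ergodicity. Both papers optimize over the affine span of the $d$ base occupation measures. The occupation measure of a mixture need not be near this span, and the sample bound of \cite{KVRX} grows with the number of states. In this paper we treat the mixture class itself, and we determine its sample complexity up to constants in the exponents.

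\subsection{Main Contributions}
\begin{itemize}
\item We give an algorithm that estimates the costs of all mixtures to within $\varepsilon$ from $\mathrm{poly}(d,1/\varepsilon)(H\log 2C)^{O(\log 2C)}$ queries, whatever the numbers of states and actions. The ergodicity parameter $\kappa$ of \cite{KVRX} bounds $C$, so the number of queries is polynomial for every fixed $\kappa$.
\item We prove that $H^{\Omega(\log C)}$ queries are necessary, even if the output need not be a mixture. In particular, no bound polynomial in $d$, $H$ and $C$ is possible.
\item We prove that $2^{\Omega(d)}$ queries are necessary if only mixtures with fixed weights are known to be concentrable.
\item We prove that $\Omega(d/\log d)$ queries are necessary to compete with $d$ given policies, even under fast mixing and uniformly bounded ergodicity with parameters polylogarithmic in $d$. Up to logarithms, nothing then improves on simulating each policy separately.
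\end{itemize}

\subsection{Connections to Prior Works}
Dual approximate linear programming (ALP) for large MDPs was developed in \cite{ABM} and applied to mixtures in \cite{BAGV,KVRX}. Gradient methods over mixtures are studied in \cite{ZMGM}. For general policy classes, trajectory trees \cite{KMN} avoid any dependence on the number of states, at a cost exponential in the horizon. The methods of \cite{KL,BKSN} are polynomial, but they require the class to be nearly closed under policy improvement. A convex hull of $d$ policies has no such property in general.

The closest work is that of Krishnamurthy, Li and Sekhari \cite{KLS}. Their algorithm for Block MDPs recognizes a state from rollouts of test policies, and adds tests when predictions fail. We use this idea as well. Our loop of online learning and search for a violated prediction follows the pattern of \cite{HR}, and we use exponential weights \cite{CL} and double sampling \cite{Baird}. Our structural result applies Maurey's sampling argument \cite{Pisier} along Savitch's recursion \cite{Savitch}. The lower bounds borrow masking from private information retrieval \cite{CGKS}, the randomization of permutation products \cite{Kilian}, the hiding of one biased coordinate \cite{Shamir}, and the random naming of states \cite{SDMMS}.

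\subsection{Paper Outline}
Section \ref{S:prelim} defines the model. Section \ref{S:main} presents the algorithm and all the results, and Section \ref{S:prior} compares them with earlier bounds. Section \ref{S:proofs} contains the proofs, with three technical lemmas deferred to the appendix. Section \ref{S:end} concludes.

\section{Preliminaries}\label{S:prelim}

\textit{Notations and Definitions.} Distributions are row vectors, $\Delta_d$ is the probability simplex, and $\nu$ is the uniform distribution on the $n$ states. For a vector $u$, let $\|u\|_\nu^2\df\sum_s\nu(s)u(s)^2$. For a non-negative matrix $A$, let $\|A\|$ be its largest column sum. This norm is monotone and submultiplicative. A \emph{family} $X=(X^\omega)_{\omega\in\Delta_d}$ is a bounded collection of non-negative $n\times n$ matrices. Its \emph{envelope} is the matrix $\overline X(s,s')\df\sup_\omega X^\omega(s,s')$. Sums and products of families are taken at the same $\omega$. The constants $c_0,c_1,\dots$ and those in asymptotic notation are absolute.

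\subsection{Markov Decision Processes and Mixture Policies}
An MDP has $n$ states, $m$ actions, transition matrices $P_a$, costs $c_a(s)\in[0,1]$, an initial distribution $\alpha$, and a discount factor $\gamma$. We assume $H\df1/(1-\gamma)\ge2$. A stationary policy $\pi$ induces a matrix $P^\pi$ and a cost vector $c^\pi$. Its value function, discounted state distribution and cost are
\[
v^\pi=(1-\gamma)(I-\gamma P^\pi)^{-1}c^\pi,\qquad
\mu_\alpha^\pi=(1-\gamma)\alpha(I-\gamma P^\pi)^{-1},\qquad J(\pi)=\alpha v^\pi\in[0,1].
\]
Given base policies $\pi^1,\dots,\pi^d$, we identify $\omega\in\Delta_d$ with the mixture $\sum_i\omega_i\pi^i$. Both $P^\omega$ and $c^\omega$ are linear in $\omega$. For $\theta\ge0$ we define the families
\[
Q^\omega\df\gamma P^\omega,\qquad
R_\theta^\omega\df\big(I+\theta(I-Q^\omega)\big)^{-1}=(1-b)\sum_{t\ge0}b^t(Q^\omega)^t,\quad\text{where } b=\frac{\theta}{1+\theta}.
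\]

\subsection{Concentrability and Sample Complexity}
\begin{definition}\textsc{(Mixture Concentrability)}\label{D:C}
An MDP has \emph{mixture concentrability at most $C$} if
\begin{itemize}
\item[(i)] $\mu_\alpha^\omega\le C\nu$ for all $\omega\in\Delta_d$, and
\item[(ii)] for every map $s\mapsto\omega(s)$, every $b\in[0,1)$ and every state $s'$,
\[
(1-b)\sum_{t\ge0}b^t\sum_s\nu(s)\,(Q^{\omega(s)})^t(s,s')\le C\nu(s').
\]
\end{itemize}
\end{definition}
Condition (i) is the usual concentrability of a policy class. Condition (ii) concerns a controller that looks at its initial state once, chooses a mixture, and keeps it. Since the map may be chosen separately for each $s'$, condition (ii) is equivalent to
\begin{equation}\label{E:C}
\|\overline{R_\theta}\|\le C\quad\text{for all }\theta\ge0 .
\end{equation}

\begin{definition}\textsc{(Minimax Sample Complexity)}
Consider all MDPs with $d$ base policies, horizon $H$ and mixture concentrability at most $C$, with $n$ and $m$ arbitrary. Consider the algorithms that, on each such MDP and with probability at least $49/50$, output a stationary policy $\widehat\pi$ with $J(\widehat\pi)\le\min_\omega J(\omega)+1/50$. Let $q^*(d,H,C)$ be the infimum of their worst-case expected numbers of queries.
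\end{definition}

\subsection{Assumptions}
The following conditions are those of \cite{KVRX}; see also \cite{Wang}. We always assume (A.3), and we use the other two only where stated.
\begin{itemize}
\item[(\textbf{A.1})] \textsc{(Fast Mixing)} Under each stationary policy and from each state, the law after $\tau_{\rm mix}$ steps is within total variation distance $1/4$ of the stationary distribution.
\item[(\textbf{A.2})] \textsc{(Uniformly Bounded Ergodicity)} Every stationary policy satisfies $\nu/\sqrt\kappa\le\mu^\pi\le\sqrt\kappa\,\nu$. In the \emph{discounted form}, $\mu^\pi=\mu_\alpha^\pi$. In the \emph{stationary form}, $\mu^\pi$ is the stationary distribution of $P^\pi$. We treat both, because \cite{KVRX} uses one symbol for the two.
\item[(\textbf{A.3})] \textsc{(Sampling Oracle)} The states, actions, base policies, $\alpha$ and $\gamma$ are known. A query $(s,a)$ returns $c_a(s)$ and a sample from $P_a(s,\cdot)$.
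\end{itemize}

\section{Residual Testing Algorithm and Matching Lower Bounds}\label{S:main}

\subsection{Residual Testing Algorithm}
We have no model of how $v^\omega(s)$ depends on $s$. Instead we fix $s$ and show that the dependence on $\omega$ has a short description.

\begin{definition}\textsc{(Formula)}
The constant $1$ and the variables $\omega_1,\dots,\omega_d$ are formulas of size $1$. If $r\ge0$ and $F_1,F_1',\dots,F_r,F_r'$ are formulas, then $F=\frac14\sum_{j=1}^rF_jF_j'$ is a formula of size $|F|=1+\sum_j(|F_j|+|F_j'|)$.
\end{definition}

Let $p$ be the least integer $p\ge2$ with $2^p\ge54Cp$. Thus $p=O(\log 2C)$.

\begin{proposition}\textsc{(Short Formulas for Values)}\label{P:short}
Suppose the mixture concentrability is at most $C$, and let $\zeta\in(0,1)$. There are random formulas $F_s$ such that, for all $s$ and $\omega$,
\[
|\E F_s(\omega)-v^\omega(s)|\le\zeta,\qquad \E F_s(\omega)^2\le2,\qquad
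\sum_s\nu(s)\E|F_s|\le\Lambda\df d\,(pH)^{c_0p}\zeta^{-1/3}.
\]
\end{proposition}

Given $\varepsilon,\rho\in(0,1)$, let $\Omega$ be the set of points of $\Delta_d$ whose coordinates are multiples of $1/\lceil2dH/\varepsilon\rceil$. Set
\begin{gather*}
\eta=\frac{\varepsilon^2}{48CH^2},\qquad \zeta^2=\frac{\eta}{48C},\qquad K=\Big\lceil\frac{96C}{\eta}\Big\rceil,\\
T=\Big\lceil\frac{96CK\Lambda\ln(d+3)}{\eta}\Big\rceil,\qquad N=\Big\lceil\frac{2}{\eta^2}\ln\frac{2(T+1)|\Omega|}{\rho}\Big\rceil .
\end{gather*}
An \emph{expert} is a tuple $G=(F_1,\dots,F_K)$ of formulas. It predicts $G(\omega)=\min\{1,\frac1K\sum_jF_j(\omega)\}$ and has prior weight $W(G)=(d+3)^{-2\sum_j|F_j|}$.

A \emph{rollout} of $\omega$ from $s$ runs the mixture, stops after each query with probability $1-\gamma$, and returns the last cost. Its mean is $v^\omega(s)$, and it uses $H$ queries in expectation. The algorithm keeps a list $\omega^1,\dots,\omega^t$ of test mixtures. A \emph{probe} at $s$ makes fresh independent rollouts $y_1,\dots,y_t$ of these mixtures from $s$, and returns the function
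\begin{equation}\label{E:probe}
\widehat g(s,\cdot)=\frac{\sum_GW_t(G)\,G(\cdot)}{\sum_GW_t(G)},\qquad
W_t(G)=W(G)\exp\Big(-\frac12\sum_{j\le t}\big(G(\omega^j)-y_j\big)^2\Big).
\end{equation}
A \emph{residual sample} at $s$ draws an action from $\pi^i(s)$ for each $i$, and queries it to obtain a cost $\widehat c_i$ and a state $s_i$. It then probes $s,s_1,\dots,s_d$ independently, and returns the function
\[
\widehat e(s,\omega)=\widehat g(s,\omega)-\sum_i\omega_i\big[(1-\gamma)\widehat c_i+\gamma\,\widehat g(s_i,\omega)\big]\in[-1,1].
\]

\begin{algorithm}[ht]
\caption{Residual Testing for Mixture Policies}\label{Alg}
\begin{flushleft}
\textbf{Initialize} the list of tests to be empty. \textbf{Repeat} at most $T$ times:
\begin{enumerate}
\item Draw $N$ states from $\nu$, and take two independent residual samples at each. For $\omega\in\Omega$, let $\mathcal E(\omega)$ be the average of their $N$ products.
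\item If $\mathcal E(\omega)>2\eta$ for some $\omega\in\Omega$, append one such $\omega$ to the list.
\item Otherwise probe $N$ states drawn from $\alpha$, and let $\widehat J$ be the average of the probes on $\Omega$. Extend $\widehat J$ to $\Delta_d$ by an $\ell_1$-nearest point of $\Omega$. \textbf{Output} $\widehat J$ and stop.
\end{enumerate}
If no round stops, output $\widehat J=0$.
\end{flushleft}
\end{algorithm}

\subsection{Analysis of Efficiency}

\begin{theorem}\textsc{(PAC Sample Complexity)}\label{T:upper}
Suppose the mixture concentrability is at most $C$. With probability at least $1-\rho$, Algorithm \ref{Alg} satisfies $\sup_{\omega\in\Delta_d}|\widehat J(\omega)-J(\omega)|\le\varepsilon$. A minimizer of $\widehat J$ is then within $2\varepsilon$ of the best mixture. The expected number of queries is at most
\[
(pH)^{O(p)}\,d^4\varepsilon^{-13}\ln^3(2d/\rho).
\]
\end{theorem}

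\begin{corollary}\textsc{(Uniformly Bounded Ergodicity Suffices)}\label{C:erg}
Theorem \ref{T:upper} applies with $C=\kappa$ under the discounted form of {\rm(A.2)}, and also under its stationary form when $\alpha=\nu$. Under {\rm(A.1)} and the stationary form, the long-run average costs of all mixtures can be estimated to within $\varepsilon$. The same query bound holds, with $C=\kappa$ and $H=4\tau_{\rm mix}/\varepsilon$.
\end{corollary}

\subsection{Lower Bounds}
We say that a class of MDPs \emph{defeats $q$ queries} if every randomized algorithm that makes at most $q$ queries and outputs a stationary policy $\widehat\pi$ has $\E J(\widehat\pi)\ge\min_\omega J(\omega)+1/10$ on some member of the class. In all the classes below, $\alpha=\nu$.

\begin{theorem}\textsc{(Dependence on the Horizon)}\label{T:horizon}
\begin{itemize}
\item[(i)] Let $C\ge16$ and $H\ge c_1(\log_2C)^8$. There is a class with horizon $H$, mixture concentrability at most $C$, and $d\le\log_2C\cdot\log_2H$ that defeats $H^{(\log_2C)/20}$ queries.
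\item[(ii)] Let $d\ge16$ be even and $H\ge c_1d^3$. There is a class with horizon $H$ and $d$ base policies, satisfying $\mu_\alpha^\omega\le8\nu$ for all $\omega$, that defeats $2^{d/2}/100-1$ queries.
\end{itemize}
\end{theorem}

\begin{theorem}\textsc{(Dependence on the Number of Policies)}\label{T:d}
Let $d$ be sufficiently large and $H\ge20\lceil3\ln d\rceil$. There is a class with horizon $H$, three actions and $d$ deterministic base policies that defeats $c_2d/\ln d$ queries, even with $\min_iJ(\pi^i)$ in place of $\min_\omega J(\omega)$. In this class, the state distribution of every history-dependent policy is at most $6\nu$ at every time.

The same query lower bound holds for a class that satisfies {\rm(A.1)} and both forms of {\rm(A.2)}, with $H,\tau_{\rm mix}=O(\log d)$ and $\kappa=O(\log^2d)$.
\end{theorem}

Together these results give the main theorem.

\begin{theorem}\textsc{(Minimax Sample Complexity)}\label{T:main}
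For $C\ge16$, $d\ge\log_2C\cdot\log_2H$ and $H\ge c_3\big((\log_2C)^8+\ln d\big)$,
\[
\ln q^*(d,H,C)=\Theta\big(\ln d+\ln C\cdot\ln H\big).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{T:upper}, since $p=O(H)$. For the lower bound, take an algorithm with $q$ expected queries and stop it after $50q$ queries. By Markov's inequality, its expected excess cost is at most $3/50<1/10$. Hence $50q$ exceeds the bound of Theorem \ref{T:horizon}(i), where we repeat base policies if necessary. It also exceeds the bound of Theorem \ref{T:d}, whose first class has mixture concentrability at most $6$.
\end{proof}

\section{Connection to Prior Works}\label{S:prior}

The number of rounds stated in \cite{KVRX} is of order $\tau_{\rm mix}^4\,nm\,\|\Psi\|_{*,2}^4H^4\varepsilon^{-4}$, where $\Psi$ is the matrix of base occupation measures. The comparator there is the optimum of the dual ALP. The guarantee of \cite{BAGV} refers to the best mixture, but it contains an approximation term that does not vanish with more samples. Corollary \ref{C:erg} has neither the factor $nm$ nor an approximation term, and it does not take $\Psi$ as input. On the other hand, it bounds queries only. We make no claim about running time, and optimizing over mixtures is NP-hard in general \cite{BAGV}.

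The polynomial bound of \cite{KLS} covers arbitrary finite policy classes. It assumes a Block MDP with few latent states, and it assumes \emph{pushforward} concentrability, which in our notation reads $P_a(s,\cdot)\le C\nu$. That condition forces each transition to spread over at least $n/C$ states. Definition \ref{D:C} allows sparse and deterministic transitions, and it involves no latent structure.

Exponential lower bounds are known for a simulator without a known covering distribution \cite{KLS}. They are also known for resets from a covering distribution when states cannot be revisited \cite{KLS,Li}. Our lower bounds grant both kinds of access. Viewed as a statement about the class $\{\pi^1,\dots,\pi^d\}$, Theorem \ref{T:d} is an $\exp(\Omega(H))$ lower bound for $\exp(O(H))$ policies under constant all-policy concentrability. Its state space is at least exponential in $d$, so it concerns guarantees that are independent of $n$.

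\section{Proofs of Main Results}\label{S:proofs}

\subsection{Proof of Proposition \ref{P:short}}
A non-negative matrix $A$ is a \emph{budget} for a family $X$ if, whenever $\overline X(s,s')>0$, there is a random formula $F$ such that, for all $\omega$,
\begin{equation}\label{E:budget}
\E F(\omega)=\frac{X^\omega(s,s')}{\overline X(s,s')},\qquad \E F(\omega)^2\le2\,\E F(\omega),\qquad \overline X(s,s')\,\E|F|\le A(s,s').
\end{equation}
Let $\Gamma(X)$ be the infimum of $\|A\|$ over all budgets. Then $\|\overline X\|\le\Gamma(X)$, and $\Gamma(\lambda X)=\lambda\Gamma(X)$ for $\lambda>0$. The formula $1$ shows that $\Gamma(M)=\|M\|$ for a constant family $M$. The formula $\omega_i$ shows that $\Gamma(\omega_iI)=1$.

\begin{lemma}\textsc{(Sums of Products)}\label{L:sum}
If a family $X$ is a countable sum $\sum_uY_uZ_u$, then
\[
\Gamma(X)\le\sum_u\big(5\,\Gamma(Y_u)\|\overline{Z_u}\|+4\,\|\overline{Y_u}\|\Gamma(Z_u)\big).
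\]
\end{lemma}
\begin{proof}
We may assume that the right side is finite. Take budgets $A_u$ for $Y_u$ and $B_u$ for $Z_u$, and fix $s,s'$ with $\overline X(s,s')>0$. Draw a Poisson process on the pairs $(u,y)$, where $y$ is a state, with the finite intensity
\[
\lambda(u,y)=4\,\overline{Y_u}(s,y)\,\overline{Z_u}(y,s')\big/\,\overline X(s,s').
\]
To each point $j=(u,y)$ attach independent formulas $F_j$ and $F_j'$ that satisfy \eqref{E:budget} for $Y_u(s,y)$ and $Z_u(y,s')$. Put $F=\frac14\sum_jF_jF_j'$ and $x=X^\omega(s,s')/\overline X(s,s')\le1$. The formulas for the mean and variance of a compound Poisson sum give, at $\omega$,
\[
\E F=\tfrac14\sum_j\lambda(j)\,\E F_j\,\E F_j'=x,\qquad
\operatorname{Var}F=\tfrac1{16}\sum_j\lambda(j)\,\E F_j^2\,\E F_j'^2\le\tfrac14\sum_j\lambda(j)\,\E F_j\,\E F_j'=x,
\]
where these sums run over all pairs. Thus $\E F^2\le x+x^2\le2x$. Computing $\E|F|$ in the same way shows that $\overline X+4\sum_u(A_u\overline{Z_u}+\overline{Y_u}B_u)$ is a budget. Finally, $\|\overline X\|\le\sum_u\Gamma(Y_u)\|\overline{Z_u}\|$.
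\end{proof}

For scalars $\lambda_u\ge0$ and constant matrices $M_i$, the lemma gives
\begin{gather}
\Gamma\Big(\sum_u\lambda_uY_u\Big)\le9\sum_u\lambda_u\Gamma(Y_u),\qquad
\Gamma\Big(\sum_i\omega_iM_i\Big)\le9\sum_i\|M_i\|,\label{E:lin}\\
\Gamma(YZ)\le9\max\{\|\overline Y\|,\|\overline Z\|\}\max\{\Gamma(Y),\Gamma(Z)\}.\label{E:prod}
\end{gather}

\begin{lemma}\textsc{(Envelopes of Powers)}\label{L:env}
If $Y=Q$ or $Y=R_\theta$, then $\|\overline{Y^\ell}\|\le6C\ell$ for all $\ell\ge1$.
\end{lemma}
The proof is in Appendix \ref{A:env}. Let $Y$ be as in the lemma, and let $1\le q\le p$. Split $Y^\ell$ into $r=\lceil\ell/q\rceil$ powers with exponents at most $q$, and multiply them along a binary tree of depth $\lceil\log_2r\rceil$. Every node has envelope norm at most $6Cpr$. By \eqref{E:prod}, each level costs a factor of at most $54Cpr\le2^pr$. Therefore
\begin{equation}\label{E:power}
\Gamma(Y^\ell)\le\varphi(\lceil\ell/q\rceil)\max_{1\le j\le q}\Gamma(Y^j),\qquad \varphi(r)\df(2r)^{p+\log_2r}.
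\end{equation}
We have $(2r)^{\log_2r}=O(e^{r/10})$, $2r\le20e^{r/10}$ and $(2r)^p\le(20p)^pe^{r/10}$. Hence
\begin{equation}\label{E:phi}
\varphi(r)\le2^{O(p)}e^{pr/5}\qquad\text{and}\qquad\varphi(r)\le p^{O(p)}e^{r/5}.
\end{equation}

We now double the horizon repeatedly. Summing geometric series gives $R_1=\sum_{\ell\ge1}2^{-\ell}Q^{\ell-1}$ and $R_{2\theta}=\sum_{\ell\ge1}2^{-\ell}R_\theta^{\ell}$. Let $S_j$ be a sum of $j$ independent variables, each equal to $\ell\ge1$ with probability $2^{-\ell}$. Then
\[
R_1^j=\E\,Q^{S_j-j},\qquad R_{2\theta}^j=\E\,R_\theta^{S_j},\qquad \E\,e^{S_j/5}\le2^j .
\]
Put $a_i=\max_{1\le j\le p}\Gamma(R_{2^i}^j)$. By \eqref{E:lin} and Lemma \ref{L:env}, $\Gamma(Q)\le54Cd$. Using \eqref{E:lin}, \eqref{E:power} with $q=1$, and the second bound in \eqref{E:phi}, we get $a_0\le d\,p^{O(p)}$. Using $q=p$ and the first bound instead, we get
\[
a_{i+1}\le9a_i\max_{j\le p}\E\,\varphi(\lceil S_j/p\rceil)\le2^{O(p)}a_i .
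\]
Hence $\Gamma(R_\theta)\le d(pH)^{O(p)}$ for $\theta=2^{\lceil\log_2H\rceil}\in[H,2H)$.

For this $\theta$, the row sums of $R^\omega_\theta$ equal $1/(1+\theta/H)\le1/2$, and $(I-Q)^{-1}=\theta\sum_{j\ge1}R_\theta^j$. Let $r=\lceil\log_2(1/\zeta)\rceil$ and
\[
\widetilde v^\omega=(1-\gamma)\theta\sum_{j=1}^r(R^\omega_\theta)^jc^\omega .
\]
Then $v^\omega-\widetilde v^\omega=(R_\theta^\omega)^rv^\omega$ has entries in $[0,\zeta]$. Consider the rank-one families $X^\omega=\widetilde v^\omega\nu$ and $Z^\omega=c^\omega\nu$. We have $\|\overline Z\|\le1$ and $\Gamma(Z)\le9d$. Lemmas \ref{L:sum} and \ref{L:env}, with \eqref{E:power} for $q=1$, give
\[
\Gamma(X)\le2\sum_{j=1}^r\big(5\varphi(j)\Gamma(R_\theta)+216Cjd\big)\le d(pH)^{O(p)}e^{r/5}\le d(pH)^{O(p)}\zeta^{-1/3}.
\]

Let $M(s)=\sup_\omega\widetilde v^\omega(s)\le1$, so that $\overline X(s,s')=M(s)/n$. Take a budget of norm at most $\Gamma(X)+1$ and fix a column $s'$. Let $F_s$ be the formula for the entry $(s,s')$ with probability $M(s)$, and the empty sum otherwise. Then $\E F_s(\omega)=\widetilde v^\omega(s)$, $\E F_s(\omega)^2\le2$, and $\sum_s\nu(s)\E|F_s|\le\Gamma(X)+2$. \qed

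\subsection{Proof of Theorem \ref{T:upper}}
For a fixed list $\omega^1,\dots,\omega^{t-1}$, let $g_t(s,\omega)$ be the mean of the probe \eqref{E:probe}. Define the error and the Bellman residual
\[
u_t^\omega=g_t(\cdot,\omega)-v^\omega,\qquad e_t^\omega=(I-Q^\omega)u_t^\omega .
\]

\begin{lemma}\textsc{(Total Prediction Error)}\label{L:regret}
Every sequence $\omega^1,\dots,\omega^T$ satisfies
\[
\sum_{t=1}^T\|u_t^{\omega^t}\|_\nu^2\le T(2/K+\zeta^2)+4K\Lambda\ln(d+3).
\]
\end{lemma}
The proof is in Appendix \ref{A:regret}. The left side is a deterministic function of the sequence, so the bound also holds for the sequence chosen by the algorithm.

A residual sample at $s$ has mean $e_t^\omega(s)$. Given the earlier rounds, $\mathcal E(\omega)$ is therefore an average of $N$ independent variables in $[-1,1]$ with mean $\|e_t^\omega\|_\nu^2$. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$ all the averages in Steps (1) and (3) are within $\eta$ of their means. Assume this event.

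Jensen's inequality and Lemma \ref{L:env} give $\|Q^\omega u\|_\nu^2\le6C\|u\|_\nu^2$. Hence $\|e_t^\omega\|_\nu^2\le12C\|u_t^\omega\|_\nu^2$. If round $t$ appends $\omega^t$, then $\|e_t^{\omega^t}\|_\nu^2>\eta$, and so $\|u_t^{\omega^t}\|_\nu^2>\eta/(12C)$. Also $2/K+\zeta^2\le\eta/(24C)$. If all $T$ rounds appended a test, Lemma \ref{L:regret} would give $T\eta/(24C)<4K\Lambda\ln(d+3)$, contrary to the choice of $T$.

Some round $t$ therefore stops, and then $\|e_t^\omega\|_\nu^2\le3\eta$ on $\Omega$. By Definition \ref{D:C}(i),
\[
|\alpha u_t^\omega|=H\,|\mu_\alpha^\omega e_t^\omega|\le H\sqrt{3C\eta}=\varepsilon/4 .
\]
Since $\eta\le\varepsilon/4$, we obtain $|\widehat J-J|\le\varepsilon/2$ on $\Omega$. The identity
\[
v^\omega-v^{\omega'}=(I-Q^\omega)^{-1}\sum_i(\omega_i-\omega_i')\big((1-\gamma)c^{\pi^i}+\gamma P^{\pi^i}v^{\omega'}\big)
\]
shows that $|J(\omega)-J(\omega')|\le H\|\omega-\omega'\|_1$. Every point of $\Delta_d$ is within $\varepsilon/(2H)$ of $\Omega$, which proves the accuracy claim.

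The expected number of queries is $O(T^2NdH)$. Here $T\le(pH)^{O(p)}d\ln(2d)\,\varepsilon^{-13/3}$ and $N\le(pH)^{O(p)}d\,\varepsilon^{-4}\ln(2d/(\varepsilon\rho))$, which gives the stated bound. \qed

\subsection{Proof of Corollary \ref{C:erg}}
In either form of (A.2) we have $\gamma\mu^\pi P^\pi\le\mu^\pi$. Hence $\nu(\gamma P^\pi)^t\le\sqrt\kappa\,\mu^\pi\le\kappa\nu$ for every stationary $\pi$ and every $t$. Fix $b$ and $s'$. For the discount factor $b\gamma$, a single stationary policy $\pi$ maximizes the discounted number of visits to $s'$ from all initial states \cite{Puterman}. The left side in Definition \ref{D:C}(ii) is thus at most $(1-b)\sum_tb^t\,\nu(\gamma P^\pi)^t(s')\le\kappa\nu(s')$.

Condition (i) is immediate in the discounted form. In the stationary form with $\alpha=\nu$, it follows from $\nu(P^\pi)^t\le\kappa\nu$.

Under (A.1), the distance to stationarity after $t$ steps is at most $2^{-\lfloor t/\tau_{\rm mix}\rfloor}$. The average and discounted costs therefore differ by at most $2\tau_{\rm mix}/H=\varepsilon/2$. It remains to run Algorithm \ref{Alg} with $\alpha=\nu$ and accuracy $\varepsilon/2$. \qed

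\subsection{A Template for the Lower Bounds}\label{S:template}
Both constructions start from a \emph{latent} MDP with stages $-L,\dots,L$. Each transition from a stage below $L$ advances by one stage.
\begin{itemize}
\item Each \emph{waiting} stage $-L,\dots,-1$ has one latent state.
\item The \emph{working} stages $0,\dots,L-1$ are specified later.
\item Stage $L$ has two absorbing states $z\in\{0,1\}$, with cost $z$. All other costs are zero.
\end{itemize}
Give each stage below $L$ the mass $1/(3L)$, spread evenly over its states. Give each absorbing state the mass $1/6$. Only the transition out of stage $-1$ depends on the unknown parameter, which we call the \emph{plant}. There is also a \emph{null} version of this transition. We take $H\ge20L$, so that $\gamma^{2L}\ge0.9$.

To form the actual MDP, replace a latent state of mass $x$ by $nx$ copies, and let each transition choose a uniform copy. Then $\alpha=\nu$ induces the masses above. The \emph{label} of a state is the vector of the actions that the base policies take there. For each label we fix a set of names, and we assign these names to the copies with that label by a uniformly random bijection. The base policies are thus known functions of the name, and they depend on neither the plant nor the bijection.

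After the algorithm outputs $\widehat\pi$, we append a \emph{test episode}. It draws a uniform name and runs $\widehat\pi$ through the oracle until it has queried an absorbing state $z$. If that state is reached after $\Delta$ steps, put $\Xi=\gamma^\Delta z$. Then $\E\,\Xi=\E J(\widehat\pi)$, and there are at most $q'=q+2L+1$ queries in total.

In the \emph{ideal experiment}, each transition returns a uniform unseen name with the correct label. A query at an unseen name draws its latent state afresh from $\nu$, conditioned on the label. Expose the bijection one name at a time. At each step, the real and ideal experiments then differ in total variation by $O(q'/(nx_{\min}))$, where $x_{\min}$ is the least latent mass. We choose $n$ so that the total difference is at most $0.01$. We may add further information to the ideal transcript, and we always add the stage of each state.

It suffices to find a number $J_0$ with the following properties:
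\begin{itemize}
\item[(P.1)] In the null ideal experiment, $\E\,\Xi=J_0$.
\item[(P.2)] For every plant, some mixture has cost at most $J_0-0.12$.
\item[(P.3)] For some plant, the planted and null ideal transcripts are within total variation distance $0.01$.
\end{itemize}
Indeed, for that plant $\E J(\widehat\pi)\ge J_0-0.02$ on average over the bijections. The same inequality then holds for one bijection, so the class defeats $q$ queries.

\subsection{Proof of Theorem \ref{T:horizon}}
Fix integers $k,w\ge1$, and put $D=kw$ and $\lambda=\lceil D\ln(10w2^k)\rceil$. The actions are the pairs $(j,b)\in\{1,\dots,D\}\times\{0,1\}$. There are $d=2D$ base policies, each of which plays one action everywhere.

\smallskip\noindent\textit{Construction.}
A \emph{table of order $j$} is a function $\{0,1\}^j\to\mathbb F_2$. A working state consists of a stack of tables, an accumulator bit $z$ and a register bit $r$. The working stages are the steps of the program $\Eval(k)$, and the final value of $z$ is the absorbing state.

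The program $\Eval(0)$ takes one step. It pops the top table, which is a single bit, and adds it to $z$. For $i\ge1$, the program $\Eval(i)$ acts as follows on a top table $\sigma$ of order $iw$.
\begin{enumerate}
\item In one step, draw a uniform table $U$ of order $(i-1)w$. Replace $\sigma(y,x)$ by $\sigma(y,x)+U(y)$, where $x$ stands for the last $w$ arguments, and push $U$.
\item Run $\Eval(i-1)$.
\item For $j=iw,\,iw-1,\dots,(i-1)w+1$, do the following. Spend $\lambda$ steps during which an action $(j,b)$ sets $r=b$ and other actions have no effect. Then, in one step, fix the last argument of the top table to $r$. We call this value of $r$ a \emph{read} of coordinate $j$.
\item Run $\Eval(i-1)$.
\end{enumerate}
The program makes fewer than $w2^k$ reads, and it has $L=O(2^kw\lambda)=O(2^kk^2w^3)$ steps. The orders of the tables on the stack depend only on the stage. Each working stage contains all the stacks with these orders, and all values of $z$ and $r$.

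The null transition out of stage $-1$ draws a uniform table $\sigma$ of order $D$ and sets $z=r=0$. A plant is an address $x^*\in\{0,1\}^D$, and it conditions this draw on $\sigma(x^*)=0$.

\smallskip\noindent\textit{Concentrability.}
When the values of the reads are fixed, every step maps a uniform stack to a uniform stack. The masks have the following further effect, which we prove in Appendix \ref{A:local}.

\begin{lemma}\textsc{(Two Stages See Few Reads)}\label{L:local}
For any working stages $h\le h'$, there is a set of at most $2w$ reads with the following property. For every stack at stage $h$, the law of the stack at stage $h'$ depends on the values of the reads only through this set.
\end{lemma}

We claim that, for all $t$ and $s'$,
\begin{equation}\label{E:ratio}
\frac1{\nu(s')}\sum_s\nu(s)\max_\omega(P^\omega)^t(s,s')\le4^{w+1}.
\end{equation}
The case $t=0$ is trivial. For $t\ge1$ we may work with latent states, because the last transition chooses a uniform copy. The ratio is at most $1$ for waiting $s'$, and at most $6$ for absorbing $s'$.

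Let $s'$ be in a working stage $h'$ that has $B$ stacks, and hence $4B$ latent states. Only stage $h=h'-t$ contributes. Under a mixture, the reads are independent of the tables. If $h\ge0$, Lemma \ref{L:local} therefore bounds the maximum by a sum of at most $4^w$ stack transition probabilities, each with fixed reads. Each of these averages to $1/B$ over a uniform initial stack. This gives \eqref{E:ratio}. If $h<0$, the stack at stage $0$ has density at most $2$ with respect to the uniform law. For any fixed reads the same holds at stage $h'$, so the ratio is at most $8$.

For a single $\omega$ there is no maximum to bound, and the same argument gives $\nu(P^\omega)^t\le8\nu$. Thus $\mu_\alpha^\omega\le8\nu$, and the mixture concentrability is at most $4^{w+1}$.

\smallskip\noindent\textit{Proof of {\rm(P.1)}.}
Add the register of every state to the ideal transcript. Call the following bits \emph{primitive}: the entries of each initial table and each mask, and the stack entries and bit $z$ of each latent state drawn from $\nu$. In the null experiment they are independent and uniform. Every stack entry and every $z$ is a linear form in the primitive bits, and the transcript determines its coefficients.

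The final $z$ of the test episode is a form in new primitive bits, and the actions of the episode do not depend on these bits. This form is non-zero. Indeed, it contains either the initial $z$ or, if the episode starts in a waiting stage, exactly one entry of $\sigma$. It is therefore uniform, and (P.1) holds with $J_0=\frac12\E\gamma^\Delta$.

\smallskip\noindent\textit{Proof of {\rm(P.2)}.}
Let $\omega^*$ be uniform on the $D$ actions $(j,x^*_j)$, and start in a waiting stage. With probability at least $1-w2^ke^{-\lambda/D}\ge0.9$, every read of every coordinate $j$ equals $x_j^*$. By induction on $i$, $\Eval(i)$ then adds to $z$ the entry of its input table at $(x^*_1,\dots,x^*_{iw})$, because the two contributions of $U$ cancel. So the final bit is $\sigma(x^*)=0$. From the other stages the final bit is uniform. Hence $J(\omega^*)\le J_0-\frac13\cdot0.9\cdot(0.5-0.1)=J_0-0.12$.

\smallskip\noindent\textit{Proof of {\rm(P.3)}.}
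The costs in the transcript reveal the values of at most $q+1$ linear forms. Let $V$ be the span of the forms queried so far. For an address $x$, let $E_x$ be the span of the primitive bits $\sigma(x)$, over all the tables drawn at stage $-1$. Planting $x$ sets these bits to zero.

As long as a new form keeps $V\cap E_x=\{0\}$, its value has the same conditional law in the planted and null experiments. Either the form lies in the previous span $V$, and its value is determined, or it lies outside $V+E_x$, and its value is uniform. The total variation distance is therefore at most the null probability that $V\cap E_x\ne\{0\}$ at the end.

The spaces $E_x$ involve disjoint sets of bits. So this event occurs for at most $\dim V\le q+1$ addresses $x$. For some $x^*$ its probability is at most $(q+1)2^{-D}$. Thus the class defeats $2^{kw}/100-1$ queries.

\smallskip\noindent\textit{Choice of parameters.}
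For (ii), take $k=1$ and $w=d/2$. For (i), take $w=\lfloor\log_4C\rfloor-1$ and $k=\lfloor\frac12\log_2H\rfloor$. Then $4^{w+1}\le C$, $w\ge\frac16\log_2C$ and $d\le\log_2C\cdot\log_2H$. If $c_1$ is large, we also have $k\ge\frac13\log_2H$ and $20L=O(\sqrt H\log^2H\log^3C)\le H$. Finally,
\[
2^{kw}/100-1\ge H^{(\log_2C)/18}/100-1\ge H^{(\log_2C)/20}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{T:d}}
Let $L=\lceil3\ln d\rceil$, and let the actions be $1,2,3$.

\smallskip\noindent\textit{Construction.}
For each $i\le d$, a working state holds a \emph{track} $x_i\in\{1,2,3\}$ and a permutation $\chi_i$ of $\{1,2,3\}$. Base policy $i$ plays $\chi_i(x_i)$ in a working state, and it plays $1$ elsewhere. At stage $L-1$, all the $\chi_i$ equal a common permutation $\chi$.

At a working stage below $L-1$, action $a$ sets every $x_i$ to $\chi_i^{-1}(a)$. On entry to each working stage the permutations are drawn afresh and uniformly. They are independent across $i$, except at stage $L-1$. At that stage, action $a$ leads to $z=0$ if $\chi^{-1}(a)=1$, and to $z=1$ otherwise. The null transition out of stage $-1$ draws independent uniform tracks. A plant is an index $i^*$, and it sets $x_{i^*}=1$.

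\smallskip\noindent\textit{Concentrability.}
Below stage $L-1$, the vector $(\chi_i^{-1}(a))_i$ is uniform for each fixed $a$. However a policy chooses among the three actions, the next track vector thus has density at most $3$ with respect to the uniform law. The planted transition satisfies the same bound. The absorbing states have mass $1/6$ each. So the state distribution is at most $6\nu$ at all times.

\smallskip\noindent\textit{Proof of {\rm(P.1)} and {\rm(P.2)}.}
For a permutation $\psi$, replace every pair $(x_i,\chi_i)$ along the test episode by $(\psi(x_i),\chi_i\psi^{-1})$. This preserves the null law, the labels and the transition rule. It maps the final track $\chi^{-1}(a)$ to its image under $\psi$. Hence, from any stage below $L$, the final track is uniform and $z=1$ with probability $2/3$. This gives (P.1), with a value $J_0$ that does not depend on the algorithm.

Base policy $i$ keeps its own track fixed. So $\pi^{i^*}$ reaches $z=0$ from every waiting state, and it has the null cost from the other stages. Thus $J(\pi^{i^*})\le J_0-\frac13\cdot0.9\cdot\frac23=J_0-0.2$.

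\smallskip\noindent\textit{Proof of {\rm(P.3)}.}
States that do not descend from a waiting state are unaffected by the plant, and we count them as internal randomness of the algorithm. The other working states form a forest $\mathcal T$ with at most $q'$ nodes, whose edges are marked by actions. Add $\chi$ to the transcript at each node of stage $L-1$. The transcript is then determined by the internal randomness, these permutations, and the labels on $\mathcal T$.

First fix $\mathcal T$, and condition on the permutations $\chi$. Under the null law, the $d$ coordinates of the labels are independent. Planting $i$ changes only the law of coordinate $i$. Let $\ell_i(\mathcal T)$ be the likelihood ratio.

We couple the two laws of coordinate $i$ from the roots down. At a node where the two tracks agree, use the same permutation. At a node below stage $L-1$ with tracks $x\ne x'$, use a uniform permutation $\chi_i$ in one experiment and $\chi_i\circ(x\;x')$ in the other. The two labels then agree. Along an edge marked $a$, the tracks remain different only if $\chi_i^{-1}(a)\in\{x,x'\}$, which has probability $2/3$. They differ at a root with probability $2/3$. The labels can differ only at stage $L-1$, so under the null law
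\[
\E\big[(1-\ell_i(\mathcal T))_+\big]\le q'(2/3)^L\le q'/d .
\]

Now let the algorithm choose $\mathcal T$ adaptively. Generate the null variables in advance on the infinite forest with countably many roots and countably many children for each action. Each query adds the next root, adds the next child of an earlier node under some action, or adds nothing. Hence $\mathcal T$ is one of at most $(4q')^{q'}$ subforests. The likelihood ratio of the transcript is $\ell_i$ evaluated at the chosen forest, because the factors describing the choices of the algorithm cancel.

For a fixed forest, and given the permutations $\chi$, the variables $(1-\ell_i(\mathcal T))_+\in[0,1]$ are independent. By Hoeffding's bound on an expected maximum, the total variation distance averaged over the plants is at most
\[
\E\max_{\mathcal T}\frac1d\sum_{i=1}^d\big(1-\ell_i(\mathcal T)\big)_+\le\frac{q'}d+\sqrt{\frac{q'\ln(4q')}{2d}} .
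\]
This is at most $0.01$ when $q\le c_2d/\ln d$, for small $c_2$ and large $d$. The first statement follows.

\smallskip\noindent\textit{An ergodic version.}
Let $\beta=1-1/(40L)$, and take the class above with discount factor $\beta^2$. Replace each $P_a$ by $\beta P_a+(1-\beta)\mathbf 1\nu$, and use the discount factor $\beta$. In both MDPs, the discounted distribution of a stationary policy solves $\mu=(1-\beta^2)\nu+\beta^2\mu P^\pi$, where $P^\pi$ is the old matrix. So all costs are unchanged. A query to the new MDP can be simulated by one query to the old MDP, so the lower bound carries over.

The new stationary distribution solves $\mu=(1-\beta)\nu+\beta\mu P^\pi$. Both distributions lie between $\nu/(40L)$ and $6\nu$, which gives (A.2) with $\kappa=(40L)^2$. Each step contracts total variation distance by the factor $\beta$, so $\tau_{\rm mix}=O(L)$. \qed

\section{Concluding Remarks}\label{S:end}

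We have shown that the best mixture of $d$ base policies can be learned from a number of queries that does not depend on the number of states. In terms of mixture concentrability, that number is $d^{\Theta(1)}H^{\Theta(\log C)}$. Condition (ii) of Definition \ref{D:C} cannot be dropped, and the polynomial dependence on $d$ cannot be made polylogarithmic.

One question remains open. Assumption (A.2) is stronger than bounded mixture concentrability, and the instances of Theorem \ref{T:horizon} are not claimed to have a small $\kappa$. We have therefore not shown that the exponent $O(\log\kappa)$ in Corollary \ref{C:erg} is necessary under (A.2) itself. We have also made no attempt to optimize the powers of $d$ and $1/\varepsilon$.

\appendix
\section{}

\subsection{Proof of Lemma \ref{L:env}}\label{A:env}
Keeping one term of the series for $R_\ell$ gives $Q^\ell\le e(\ell+1)R_\ell\le6\ell R_\ell$ entrywise. For $\theta>0$ and $\ell\ge2$, write
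\[
R_\theta^\ell=\int_0^\infty\frac{x^{\ell-1}e^{-x}}{(\ell-1)!}\,e^{-\theta x(I-Q)}\,dx,\qquad
R_{\ell\theta}=\int_0^\infty\frac{e^{-x/\ell}}{\ell}\,e^{-\theta x(I-Q)}\,dx .
\]
The matrix exponential is non-negative. With $y=x(1-1/\ell)$, the ratio of the two scalar densities is
\[
\ell\,(1-1/\ell)^{-(\ell-1)}\,\frac{y^{\ell-1}e^{-y}}{(\ell-1)!}\le e\ell .
\]
Hence $R_\theta^\ell\le e\ell R_{\ell\theta}$, which is also clear when $\theta=0$ or $\ell=1$. Now apply \eqref{E:C}. \qed

\subsection{Proof of Lemma \ref{L:regret}}\label{A:regret}
Encode $1$ and each $\omega_i$ by one letter. Encode $\frac14\sum_jF_jF_j'$ by the codes of $F_1,F_1',\dots,F_r,F_r'$ between two brackets. This is a prefix-free code over $d+3$ letters, and the code of $F$ has length at most $2|F|$. Kraft's inequality gives $\sum_GW(G)\le1$.

Fix $s$, and let $y_1,\dots,y_T$ be independent rollouts with means $v_t=v^{\omega^t}(s)$. Let $\widehat y_t$ be the value of \eqref{E:probe} at $\omega^t$, computed from $y_1,\dots,y_{t-1}$. Put $Z_t=\sum_GW_t(G)$. The function $x\mapsto e^{-(x-y_t)^2/2}$ is concave on $[0,1]$, so $Z_t/Z_{t-1}\le e^{-(\widehat y_t-y_t)^2/2}$. Since $Z_0\le1$ and $Z_T\ge W_T(G)$, every expert $G$ satisfies
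\[
\sum_t(\widehat y_t-y_t)^2\le\sum_t(G(\omega^t)-y_t)^2+2\ln(1/W(G)).
\]
Let $G$ consist of $K$ independent copies of the formula $F_s$ of Proposition \ref{P:short}, independent of the rollouts. Clipping at $1$ does not increase the distance to $v_t$, so $\E(G(\omega^t)-v_t)^2\le2/K+\zeta^2$. Take expectations and cancel the variance of each $y_t$ from both sides. This gives
\[
\sum_t\E(\widehat y_t-v_t)^2\le T(2/K+\zeta^2)+4K\ln(d+3)\,\E|F_s| .
\]
By Jensen's inequality, the $t$-th term on the left is at least $u_t^{\omega^t}(s)^2$. Averaging over $s\sim\nu$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{L:local}}\label{A:local}
A call of $\Eval(i)$ does not touch the tables below its input, so we consider only its own part of the stack. This part is empty at the end of the call. We prove two claims by induction on $i$, for stages $h\le h'$ within the call. Both are trivial for $i=0$ and for $h=h'$.

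\textit{If $h$ is the start of the call, then $w$ reads suffice.} If $h'$ lies in the first sub-call, condition on $U$. The masked table is then fixed, and the induction hypothesis applies to the sub-call. If $h'$ lies in phase (3), the only table left is a restriction of $\sigma+U$, and it depends only on the $w$ reads of that phase. Suppose that $h'$ lies in the second sub-call. The input of this sub-call is $\sigma(\cdot,x)+U$, which is uniform whatever the earlier reads were. No other table of the call remains. So only the reads inside the second sub-call matter, and the induction hypothesis applies.

\textit{For any $h$, $2w$ reads suffice.} If $h$ is the start of the call, use the first claim. If $h$ and $h'$ lie in the same sub-call, use the induction hypothesis. In the remaining case, $h$ comes after phase (1) and before the second sub-call, while $h'$ comes after the first sub-call. The stack at stage $h$ contains the table $\sigma+U$, possibly partly restricted. Its further restrictions are determined by the $w$ reads of phase (3). If $h'$ lies in the second sub-call, the first claim adds at most $w$ more reads. \qed

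\end{document}
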